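\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof of the Compressed Dynamic Program\\ for Joint Distributions of Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Galgana, Greenwald and Oyakawa showed that the joint cumulative distribution function of $d$ order statistics can be computed with a table of size $\prod_j(1+\delta_j)$, where the $\delta_j$ are the gaps between the selected ranks. Their argument builds a compressed statistic of the sample, shows that it detects the required event, and follows its distribution. We give a proof that needs no such statistic. Deleting one observation turns the problem into another instance of itself in which no gap is larger, and counting these instances gives the bound. The same short lemma handles dependent variables on a graph, and in both settings it leads to better complexity bounds. We also obtain the two theorems on the original statistic from one identity and this lemma.
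\end{abstract}

\section{Introduction}

Sort real random variables $X_1,\ldots,X_n$ as $X_{(1)}\le\cdots\le X_{(n)}$. Joint probabilities for these order statistics are needed in multiple testing, reliability and risk estimation. When the $X_i$ have different laws, the dynamic program of Boncelet Jr.~\cite{boncelet} evaluates such a probability for $d$ ranks using a table of size $O(n^d)$. Galgana, Greenwald and Oyakawa~\cite{ggo} reduced the table to a size determined by the gaps between the ranks.

\paragraph{Main Contribution}
We prove their result from a single lemma about deleting one observation. The problem is the following.

\begin{definition}
Given ranks $0=c_0<c_1<\cdots<c_d\le n$ and real thresholds $x_1,\ldots,x_d$, the task is to evaluate the joint cumulative distribution function (cdf)
\[
F(\bm x)=\prob\bigl(X_{(c_1)}\le x_1,\ldots,X_{(c_d)}\le x_d\bigr).
\]
We write $\delta_j=c_j-c_{j-1}$ and $K=\prod_{j=1}^d(1+\delta_j)$.
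\end{definition}

The main result of~\cite{ggo} is that, for independent variables with arbitrary laws, $F(\bm x)$ can be computed in time $O(d^2nK)$ and space $O(K)$, or in time $O(dnK)$ and space $O(dK)$. There is also an extension to dependent variables. The argument rests on a ``spilling'' transformation $S$, an equivalence theorem for $S$, and a recurrence for its law \cite[Definition~4, Theorems~1 and~2]{ggo}. Our proof uses none of these. Every entry of our table is itself a joint cdf, so the final entry is the answer by definition. We reach time $O(dnK)$ and space $O(K)$ simultaneously. Since the theorems about $S$ are statements in their own right, we give short proofs of them too.

Section~\ref{sec:comb} fixes notation and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:solution} contains the proof (Lemma~\ref{lem} and Theorem~\ref{thm:main}), the algorithm, and the theorems about $S$. Section~\ref{sec:ext} treats dependent variables, and Section~\ref{sec:conc} concludes.

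\section{The Combinatorial Problem}\label{sec:comb}

Write $[m]=\{1,\ldots,m\}$. Replacing each $x_j$ by $\min_{t\ge j}x_t$ does not change the event in question, so we assume $x_1\le\cdots\le x_d$. As in~\cite{ggo}, we regard the variables as balls and the intervals
\[
I_1=(-\infty,x_1],\quad I_2=(x_1,x_2],\quad\ldots,\quad I_{d+1}=(x_d,\infty)
\]
as bins. We use the following objects.
\begin{itemize}
\item $p_{i,a}=\prob(X_i\in I_a)$ for $a\in[d+1]$.
\item $N_{i,j}$ counts those of the first $i$ balls that lie in the first $j$ bins. Thus $0=N_{i,0}\le N_{i,1}\le\cdots\le N_{i,d}$.
\item A \emph{rank vector} $\bm r$ is a list of integers $0=r_0\le r_1\le\cdots\le r_d$. Its $j$th \emph{gap} is $r_j-r_{j-1}$.
\item $D_i(\bm r)$ is the event that $N_{i,j}\ge r_j$ for all $0\le j\le d$.
\end{itemize}
Since $X_{(c_j)}\le x_j$ means $N_{n,j}\ge c_j$, we have
\[
F(\bm x)=\prob(D_n(\bm c)),\qquad \bm c=(c_0,\ldots,c_d).
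\]
Atoms and ties are allowed. In complexity bounds, arithmetic operations and table accesses have unit cost, and the read-only input is not counted as working space.

\section{Related Works}\label{sec:related}

\subsection{Galgana, Greenwald and Oyakawa's Algorithm}

Boncelet Jr.~\cite{boncelet} tracks the law of the vector $\bm C_i$ that counts the first $i$ balls in each of $I_1,\ldots,I_d$. The algorithm of~\cite{ggo} tracks the law of $S(\bm C_i)$, where
\begin{equation}\label{eq:S}
S_j(\bm k)=\min\Bigl(\delta_j,\ \max_{s\in[j]}\Bigl(\sum_{t=s}^{j}k_t-\sum_{t=s}^{j-1}\delta_t\Bigr)\Bigr),\qquad j\in[d].
\end{equation}
The picture is that bin $j$ holds $\delta_j$ balls and passes any excess to the right. The authors prove that $S(\bm C_n)=\bm\delta$ is equivalent to $D_n(\bm c)$ by treating the two implications separately, one of them by strong induction. They read the recurrence off the picture, without deriving it from~\eqref{eq:S}.

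This picture is the parking rule of Konheim and Weiss~\cite{kw} with capacities. For $c_d=n$, the equivalence corresponds to the known characterization of vector parking functions; see \cite[Section~1]{ferreri}. That gives a second route to the result. It too requires an auxiliary process and a proof that the process detects the event, and to recover the statements about $S$ one must also identify the process with~\eqref{eq:S}.

\subsection{Recursions on the Requirements}

Conditioning on the last variable is an old idea. For $d=1$, our recurrence is the familiar one for $k$-out-of-$n$ systems (compare~\cite{bh}). For multi-state systems, recursions on a vector of requirements, with redundant requirements discarded, go back to Zuo and Tian~\cite{zt} and Tian, Zuo and Yam~\cite{tzy}; see~\cite{mo} for decision diagrams. For all $n$ ranks of independent uniform variables, Stuart et al.~\cite{stuart} use a recursion that deletes one threshold at a time, reproduced in \cite[Section~5]{thia}.

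We claim no novelty for these devices, and we have not compared our recurrence in detail with the full texts of \cite{zt,tzy,mo}. Our observation is that leaving a redundant requirement \emph{unchanged} prevents every gap from growing, and that this alone proves the result of~\cite{ggo}. The running maximum in Section~\ref{sec:spill} is the standard reflection device of queueing theory, associated with Lindley~\cite{lindley}.

\section{Our Solution}\label{sec:solution}

Suppose that $\bm r=(0,2,2,3)$ and the last ball lands in bin $2$. The other balls must then meet the requirements $(0,2,1,2)$. The requirement $1$ follows from the $2$ before it, so we may as well ask for $(0,2,2,2)$. This suggests the following rule.

\begin{definition}
Let $\cR$ be the set of rank vectors whose $j$th gap is at most $\delta_j$ for every $j\in[d]$. For $\bm r\in\cR$ and $a\in[d+1]$, define $\partial_a\bm r$ by
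\[
(\partial_a\bm r)_j=r_j-\one\{r_j>r_{a-1}\},\qquad 0\le j\le d.
\]
\end{definition}

We have $\bm c\in\cR$, and $|\cR|=K$ because a rank vector is determined by its gaps.

\begin{lemma}\label{lem}
Let $\bm r\in\cR$, $a\in[d+1]$ and $i\in[n]$.
\begin{enumerate}
\item[(a)] The map $\partial_a$ lowers by one the first positive gap of index at least $a$, if there is one, and changes no other gap. In particular, $\partial_a\bm r\in\cR$.
\item[(b)] If $X_i\in I_a$, then $D_i(\bm r)$ holds if and only if $D_{i-1}(\partial_a\bm r)$ holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The entries larger than $r_{a-1}$ are exactly those from that gap onward.

(b) When $X_i\in I_a$, the event $D_i(\bm r)$ says that $N_{i-1,j}\ge r_j-\one\{j\ge a\}$ for all $j$. These conditions differ from those of $D_{i-1}(\partial_a\bm r)$ only at indices $j\ge a$ with $r_j=r_{a-1}$. At such an index, both versions follow from the shared condition at index $a-1$, since
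\[
N_{i-1,j}\ge N_{i-1,a-1}\ge r_{a-1}=r_j. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $X_1,\ldots,X_n$ be independent, and put $T_i(\bm r)=\prob(D_i(\bm r))$ for $\bm r\in\cR$. Then
\begin{equation}\label{eq:rec}
T_0(\bm r)=\one\{\bm r=\bm 0\},\qquad
T_i(\bm r)=\sum_{a=1}^{d+1}p_{i,a}\,T_{i-1}(\partial_a\bm r).
\end{equation}
Hence $F(\bm x)=T_n(\bm c)$ can be computed in time $O(d^2nK)$ and space $O(K)$.
\end{theorem}

\begin{proof}
With no balls, only $\bm r=\bm 0$ is satisfied. For $i\ge1$, split according to the bin of $X_i$, apply Lemma~\ref{lem}(b), and use independence. By Lemma~\ref{lem}(a), the recurrence stays in $\cR$. There are $n$ tables of $K$ entries to fill, and only two are needed at a time. Each entry has $d+1$ terms, each of which takes time $O(d)$.
\end{proof}

This completes the proof of the main bound of~\cite{ggo}.

\subsection{Algorithm and Performance Analysis}\label{sec:alg}

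A suitable layout of the table saves a factor of $d$. Put $w_j=\prod_{t<j}(1+\delta_t)$, and store the vector with gaps $g_1,\ldots,g_d$ at the address $m=\sum_jg_jw_j$. The gaps are then the mixed-radix digits of $m$, and $\bm c$ has address $K-1$. By Lemma~\ref{lem}(a), the address of $\partial_a\bm r$ is $m-w_j$, where $j\ge a$ is the first index with $g_j>0$. If there is no such index, the address is $m$. One scan from $a=d+1$ down to $a=1$ therefore finds all the addresses in~\eqref{eq:rec}.

\begin{algorithm}[ht]
\caption{Joint cdf for independent variables}\label{alg}
\begin{algorithmic}[1]
\State $T[0]\gets1$, and $T[m]\gets0$ for $0<m<K$
\For{$i=1,\ldots,n$}
  \For{$m=K-1,\ldots,0$}
    \State $m'\gets m$; \ $v\gets p_{i,d+1}\,T[m]$
    \For{$a=d,\ldots,1$}
      \State \textbf{if} $\lfloor m/w_a\rfloor\bmod(1+\delta_a)>0$ \textbf{then} $m'\gets m-w_a$
      \State $v\gets v+p_{i,a}\,T[m']$
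    \EndFor
    \State $T[m]\gets v$
  \EndFor
\EndFor
\State \Return $T[K-1]$
\end{algorithmic}
\end{algorithm}

Since $m'\le m$, every entry read in round $i$ still holds its value from round $i-1$. Algorithm~\ref{alg} thus evaluates~\eqref{eq:rec} in time $O(dnK)$ with a single table of $K$ numbers. This implies both pairs of bounds in~\cite{ggo}.

For the comparison with Boncelet Jr.'s algorithm, the arithmetic--geometric mean inequality gives
\[
K\le(1+n/d)^d\le e^{d^2/n}(n/d)^d.
\]
The improvement factors quoted in~\cite{ggo}, $d^d$ in space and $d^{d-1}/n$ in time, come from taking $(n/d)^d$ as the worst case of $K$ and comparing with $n^d$ and $dn^d$ respectively. The inequality justifies this up to a constant when $d=O(\sqrt n)$. For Algorithm~\ref{alg}, the same comparison gives $d^d$ and $d^d/n$.

\subsection{The Spilling Transformation}\label{sec:spill}

We have not needed the transformation~\eqref{eq:S}, but the two theorems about it also have short proofs. For $\bm k\in\mathbb Z_{\ge0}^d$ and $0\le j\le d$, define the shortfall and its running maximum by
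\[
u_j=c_j-(k_1+\cdots+k_j),\qquad R_j=R_j(\bm k)=\max(u_0,\ldots,u_j).
\]
In particular, $u_0=R_0=0$.

\begin{theorem}[Theorem 1 of \cite{ggo}]\label{thm:equiv}
We have $S(\bm k)=\bm\delta$ if and only if $k_1+\cdots+k_j\ge c_j$ for all $j\in[d]$. Consequently $\prob(S(\bm C_n)=\bm\delta)=F(\bm x)$.
\end{theorem}

\begin{proof}
The term indexed by $s$ in~\eqref{eq:S} equals $\delta_j-u_j+u_{s-1}$, so
\begin{equation}\label{eq:gap}
\delta_j-S_j(\bm k)=\max(0,\,u_j-R_{j-1})=R_j-R_{j-1}.
\end{equation}
Thus $S(\bm k)=\bm\delta$ says that the running maximum stays at $0$, that is, that every $u_j\le0$.
\end{proof}

Let $e_1,\ldots,e_d$ be the unit vectors of $\mathbb Z^d$, and let $e_{d+1}=\bm 0$. For $\bm\kappa\in\prod_{t=1}^d\{0,\ldots,\delta_t\}$ and $j\in[d+1]$, put
\[
\sigma(j,\bm\kappa)=\{a\in[j]:\kappa_t=\delta_t\text{ whenever }a\le t<j\}.
\]

\begin{theorem}[Theorem 2 of \cite{ggo}]\label{thm:spill}
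For independent variables,
\[
\prob(S(\bm C_i)=\bm\kappa)=\sum_{j=1}^{d+1}\prob(S(\bm C_{i-1})=\bm\kappa-e_j)\sum_{a\in\sigma(j,\bm\kappa)}p_{i,a}.
\]
\end{theorem}

\begin{proof}
Adding a ball to bin $a$ lowers $u_j$ by one for $j\ge a$. It therefore leaves $R_j$ unchanged for $j<a$ and replaces it by $\max(R_{a-1},R_j-1)$ for $j\ge a$. In other words, $R(\bm k+e_a)=\partial_aR(\bm k)$, starting from $R(\bm 0)=\bm c\in\cR$. By~\eqref{eq:gap} and Lemma~\ref{lem}(a), the ball raises by one the first $S_j$ with $j\ge a$ and $S_j<\delta_j$, if there is one, and changes nothing else. Hence
\begin{equation}\label{eq:step}
S(\bm k+e_a)=\bm\kappa\iff S(\bm k)=\bm\kappa-e_j\text{ and }a\in\sigma(j,\bm\kappa)\text{ for some }j\in[d+1].
\end{equation}
The cases for different $j$ are disjoint. Take $\bm k=\bm C_{i-1}$, split according to the bin $a$ of $X_i$, and use independence.
\end{proof}

\section{Extensions}\label{sec:ext}

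Lemma~\ref{lem} holds for each outcome separately, so it applies unchanged to dependent variables. We only need to store enough of the past to know the law of the next ball.

\subsection{Preliminaries}

We use the micro-bins and boundary sets of \cite[Section~5]{ggo}.
\begin{enumerate}
\item Each bin is divided into $H$ micro-bins, giving $q=H(d+1)$ in all. The \emph{label} $Y_i$ is the micro-bin containing $X_i$, and $a(y)$ is the index of the bin containing micro-bin $y$.
\item Given a graph on $[n]$, the \emph{boundary} $B_i$ consists of the vertices less than $i$ that have a neighbor in $\{i,\ldots,n\}$. Put $b=\max_i|B_i|$ and $Z_i=(Y_h)_{h\in B_i}$. Both $B_1$ and $B_{n+1}$ are empty.
\item Since $B_{i+1}\subseteq B_i\cup\{i\}$, we have $Z_{i+1}=\phi_i(Z_i,Y_i)$, where $\phi_i$ drops the coordinates outside $B_{i+1}$.
\end{enumerate}

\begin{definition}
An instance of the dependent problem supplies the sets $B_i$ and probabilities $p_i(y\mid z)$ such that, almost surely,
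\begin{equation}\label{eq:markov}
\prob(Y_i=y\mid Y_1,\ldots,Y_{i-1})=p_i(y\mid Z_i).
\end{equation}
\end{definition}

The recurrence in~\cite{ggo} relies on the special case of~\eqref{eq:markov} in which $p_i$ depends only on the labels of the lower-indexed neighbors of $i$. We state~\eqref{eq:markov} as a hypothesis because a Markov property of the $X_i$ need not survive discretization. If it fails, a recurrence on micro-bins describes only the discrete model specified by the $p_i$.

\subsection{Updated Recurrence}

\begin{theorem}\label{thm:dep}
Assume~\eqref{eq:markov}, and put $T_i(\bm r,z')=\prob(D_i(\bm r),\,Z_{i+1}=z')$ for $\bm r\in\cR$. Then $T_0(\bm r,\emptyset)=\one\{\bm r=\bm 0\}$, $F(\bm x)=T_n(\bm c,\emptyset)$, and
\begin{equation}\label{eq:dep}
T_i(\bm r,z')=\sum_{(z,y):\ \phi_i(z,y)=z'}p_i(y\mid z)\,T_{i-1}(\partial_{a(y)}\bm r,\,z).
\end{equation}
\end{theorem}

\begin{proof}
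The first two statements hold because $B_1=B_{n+1}=\emptyset$. For the third, split the event according to $(Z_i,Y_i)=(z,y)$. On each part, Lemma~\ref{lem}(b) replaces $D_i(\bm r)$ by $D_{i-1}(\partial_{a(y)}\bm r)$. This event and $Z_i$ are determined by $Y_1,\ldots,Y_{i-1}$, so~\eqref{eq:markov} supplies the factor $p_i(y\mid z)$.
\end{proof}

The same splitting, with~\eqref{eq:step} in place of Lemma~\ref{lem}(b), gives
\[
\prob(S(\bm C_i)=\bm\kappa,\,Z_{i+1}=z')
=\sum_{j=1}^{d+1}\ \sum_{\substack{(z,y):\ \phi_i(z,y)=z'\\ a(y)\in\sigma(j,\bm\kappa)}}
p_i(y\mid z)\,\prob(S(\bm C_{i-1})=\bm\kappa-e_j,\,Z_i=z).
\]
This is the recurrence intended in \cite[Theorem~3]{ggo}. The weight printed there does not take $j$ as an argument, and we have made the necessary restriction $a(y)\in\sigma(j,\bm\kappa)$ explicit.

\subsection{Algorithm and Performance Analysis}

To evaluate~\eqref{eq:dep}, set $T_i$ to zero, loop over $z$, then $\bm r$, then $y$, and add $p_i(y\mid z)\,T_{i-1}(\partial_{a(y)}\bm r,z)$ to $T_i(\bm r,\phi_i(z,y))$. There are at most $q^{b+1}K$ triples.

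Each triple takes amortized constant time. If the labels $y$ are taken in decreasing order of their bins, the scan of Section~\ref{sec:alg} supplies the address of $\partial_{a(y)}\bm r$. If $z$ is enumerated by a base-$q$ counter, then $O(1)$ digits change per step on average, and the address of $\phi_i(z,y)$ can be updated along with them.

Two tables suffice, so the algorithm takes time $O(nq^{b+1}K)$ and space $O(q^bK)$. The bounds in~\cite{ggo}, where $Hd$ is written for the number $q$ of micro-bins, are time $O(nq^{2b+1}K)$ and space $O(q^bK)$.

\section{Conclusion}\label{sec:conc}

The joint cdf problems whose gaps are at most $\delta_1,\ldots,\delta_d$ form a family of size $K$ that is closed under deleting an observation. This fact yields the results of Galgana, Greenwald and Oyakawa for both independent and dependent variables. It also explains their spilling transformation: by~\eqref{eq:gap}, the unused capacities $\delta_j-S_j$ are the gaps of the rank vector that remains to be satisfied.

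\end{document}
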